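# The Price of Robustness in Structural Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In robust Structural Design, one construction must carry every load from a given ellipsoid. We compare its optimal worst-case compliance with what is attainable when the construction may be chosen after the load is known, and call the ratio the *price of robustness*. General results on semidefinite relaxation bound the price of an obstacle-free problem with $N$ elements by $O(\ln N)$. We show that this order is attained by planar trusses with prescribed bars, but drops to at most $O(\ln\ln N)$ for grid trusses with simple bounds and for Shape design on uniform cubic meshes, in a fixed 2D or 3D domain with clamped faces. For shapes we assume a common upper bound on the density, and lower bounds which use at most half of the material. Then $N$ can be replaced by the ratio of the largest admissible density to the mean one, so the bound is independent of the mesh size. With obstacles which admit the undeformed state, the worst-case price has order exactly $\sqrt M$, where $M$ is the number of degrees of freedom and $N$ is polynomial in $M$. Whether the double logarithm is necessary remains open.

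## 1 The price of robustness: general setting

We work in the standard case of Structural Design introduced by Ben-Tal and Nemirovski [1]. A construction has $M$ degrees of freedom and $N$ elements. A design is a tuple $t=(t_1,\dots,t_N)$ of positive semidefinite $D\times D$ matrices, and the data are as follows.

**S.1.** The stiffness matrix is $A(t)=\sum_{l=1}^N\sum_{s=1}^S b_{ls}t_lb_{ls}^T$. Here $b_{ls}$ are $M\times D$ matrices with $\sum_{l,s}b_{ls}b_{ls}^T\succ0$.

**S.2.** The set $T$ of admissible designs is given by
$$\underline\rho_l\le \operatorname{Tr}t_l\le\overline\rho_l,\qquad \sum_l\operatorname{Tr}t_l\le v,$$
where $0\le\underline\rho_l<\overline\rho_l<\infty$ and $\sum_l\underline\rho_l<v$. The bounds are called *simple* if $\underline\rho_l=0$ and $\overline\rho_l>v$ for all $l$.

**S.3.** The admissible displacements form a polyhedron $W\subset\mathbf R^M$ with $0\in W$. The problem is *obstacle-free* if $W=\mathbf R^M$.

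For a load $f$ and a set of loads $\mathcal G$, put
$$\operatorname{compl}(f;t)=\sup_{w\in W}\,[2f^Tw-w^TA(t)w],\qquad \operatorname{Opt}(\mathcal G)=\min_{t\in T}\sup_{f\in\mathcal G}\operatorname{compl}(f;t).$$

**Truss Design.** The elements are bars, $D=S=1$, and $t_l$ is the volume of bar $l$. The number $b_l^Tw$ is the strain of the bar, that is, its linearized elongation divided by its length. A node may be free, fixed, or confined to a line.

**Shape Design.** The elements are the cells $C_l$ of a mesh in $\mathbf R^d$, and $D=d(d+1)/2$. Here
$$w^TA(t)w=\sum_l\frac1{|C_l|}\int_{C_l}e(w)^Tt_l\,e(w)\,dx,$$
where the strain $e(w)=\frac12(\nabla w+\nabla w^T)$ is regarded as a vector in $\mathbf R^D$ with the Frobenius norm. A quadrature formula brings this to the form S.1.

**The question.** In [1], single-load, multi-load and robust problems are treated side by side, but their optimal values are not compared. Fix an ellipsoid $\mathcal F=\{Qu:u\in\mathbf R^k,\ |u|\le1\}$ and let
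$$\operatorname{Opt}_*=\operatorname{Opt}(\mathcal F),\qquad \operatorname{Opt}_m=\sup_{f_1,\dots,f_m\in\mathcal F}\operatorname{Opt}(\{f_1,\dots,f_m\}),\qquad \Pi_m=\frac{\operatorname{Opt}_*}{\operatorname{Opt}_m},$$
with $0/0=1$. The *price of robustness* $\Pi_1$ compares the best construction for the whole ellipsoid with the best construction for its hardest single load. With simple bounds and no obstacles, optimal values are proportional to $1/v$, so $\Pi_1$ is also the factor of extra material which robustness requires.

How large can the price be? If $\mathcal F$ were replaced by a set of $k$ loads, the ratio could equal $k$: let each load act on its own bar. For ellipsoids we obtain the following bounds, none of which involves $k$. In the first and last rows $D$ is fixed.

| Class of problems | Upper bound on $\Pi_1$ | Attained? |
|---|---|---|
| Obstacle-free | $O(\ln N)$, known | Yes, by planar trusses |
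| Obstacle-free, on a mesh as in Section 4 | $O(\ln\ln N)$ | Open |
| With obstacles, $N\le M^{O(1)}$ | $O(\sqrt M)$ | Yes, by planar trusses |

**Earlier work.** The ellipsoidal model comes from [2]. Scenario generation for robust material design is studied in [3], and design with unilateral contact in [4]. The ratio $\Pi_1$ is a gap between static and fully adjustable decisions in the sense of [5].

The best previous estimate known to us comes from the theorem of Nemirovski, Roos and Terlaky on quadratic maximization over an intersection of ellipsoids [6] and its extensions [7, 8]. It gives the first row of the table. That argument takes a union bound over all elements and does not see the geometry. It also needs $W$ to be a linear space.

For meshes we replace the union bound by a truncation of displacement fields. The truncation is a variant of the Lipschitz truncation of Acerbi and Fusco [9]; see [10] for symmetric gradients and [11] for related decompositions in interpolation theory. Truncating a random sum and absorbing the remainder is a familiar device in Khintchine-type inequalities, as in [12]. Our examples use linkages which evaluate linear forms, an old idea also used in [13].

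Section 2 expresses the optimal values through random displacements. Section 3 treats the general standard case, with and without obstacles. Section 4 contains the main result, on meshes, and Section 5 discusses its scope.

## 2 From designs to random displacements

**Notation and conventions.** The letters $C,c$ denote positive constants which may change from line to line. They are absolute in Sections 2 and 3. Every random displacement takes finitely many values, and it is *$m$-valued* if it takes at most $m$ of them. Put
$$\|w\|^2=\max_{t\in T}\mathbf E\,w^TA(t)w .$$
By S.1 and S.2, this is a norm on the random displacements defined on a given probability space.

Define $B_l$ by stacking the matrices $b_{l1}^T,\dots,b_{lS}^T$, and let $\sigma_l^2=\mathbf E|B_lw|^2$. We have $t_l\preceq(\operatorname{Tr}t_l)I$, and replacing each $t_l$ by $(\operatorname{Tr}t_l)I/D$ keeps a design in $T$. Consequently, if the values of a random displacement $z$ lie in the span of the values of $w$, then
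$$\|z\|^2\le D\|w\|^2\max_{l:\,\sigma_l>0}\frac{\mathbf E|B_lz|^2}{\sigma_l^2}.\tag{1}$$

**The dual description** which we need is a form of the duality in [1].

**Proposition 2.1** *One has*
$$\operatorname{Opt}_*=\sup_w\big[2\mathbf E|Q^Tw|-\|w\|^2\big],\tag{2}$$
*where $w$ runs over random displacements with values in $W$. If $W$ is a cone, then also*
$$\operatorname{Opt}_*=\sup_{w\ne0}\frac{\mathbf E|Q^Tw|^2}{\|w\|^2}.\tag{3}$$
*Restricting $w$ to be $m$-valued in either formula gives $\operatorname{Opt}_m$.*

**Proof.** The supremum of $2f^Tw-w^TA(t)w$ over $\mathcal G\times W$ equals the supremum of its expectation over finitely supported distributions on $\mathcal G\times W$. This expectation is affine in $t$ and in the distribution, and $T$ is convex and compact. The minimax theorem gives
$$\operatorname{Opt}(\mathcal G)=\sup\big[2\mathbf E f^Tw-\|w\|^2\big]$$
over random pairs $(f,w)\in\mathcal G\times W$. Since $\max_{f\in\mathcal F}f^Tw=|Q^Tw|$, we get (2).

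If $\mathcal G$ has $m$ points, Jensen's inequality allows us to replace $w$ by $\mathbf E[w\mid f]$, which is $m$-valued. Conversely, an $m$-valued $w$ needs only $m$ maximizing loads. This proves the version of (2) for $\operatorname{Opt}_m$.

Now let $W$ be a cone and $a^2=\mathbf E|Q^Tw|^2$. Always $2\mathbf E|Q^Tw|-\|w\|^2\le a^2/\|w\|^2$. For the opposite inequality, suppose $a>0$ and let $w$ take the values $w_i$ with probabilities $p_i$. Put $\gamma=a^2/\|w\|^2$, and let $w'$ take the values $\gamma w_i/|Q^Tw_i|$ with probabilities $p_i|Q^Tw_i|^2/a^2$, omitting those of probability zero. Then $\mathbf E|Q^Tw'|=\gamma$ and $\|w'\|^2\le\gamma$. The number of values has not increased. ∎

**Random signs.** Let $w$ take the values $w_i$ with probabilities $p_i$. For independent uniform signs $\varepsilon_{ij}$, put
$$g^j=\sum_i\varepsilon_{ij}\sqrt{p_i}\,w_i,\qquad j=1,\dots,m.\tag{4}$$
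For fixed signs, $g$ denotes the $m$-valued displacement obtained by choosing $j$ uniformly. We write $\mathbf E_\varepsilon$ for expectation over the signs. The following estimate is standard.

**Lemma 2.2** *Let $B$ be a matrix, $\sigma>0$, $\sigma^2\ge\mathbf E|Bw|^2$, and $Z=\frac1m\sum_j|Bg^j|^2$. Then $\mathbf E_\varepsilon Z=\mathbf E|Bw|^2$ and*
$$\operatorname{Prob}\{Z>\sigma^2y\}\le e^{-m(y-2)/4}.$$

**Proof.** The identity is immediate. Let $G=\sigma^{-2}B(\mathbf Eww^T)B^T$, so that $\operatorname{Tr}G\le1$, and let $\gamma$ be a standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$, we get
$$\mathbf E_\varepsilon e^{|Bg^j|^2/(4\sigma^2)}=\mathbf E_\gamma\mathbf E_\varepsilon e^{\gamma^TBg^j/(\sqrt2\sigma)}\le\mathbf E_\gamma e^{\gamma^TG\gamma/4}=\det(I-G/2)^{-1/2}\le\sqrt2 .$$
Multiply over $j$ and apply Markov's inequality. ∎

## 3 The standard case

For comparison, we first record the bound which follows from the method of [6, 7, 8].

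**Proposition 3.1** *In the obstacle-free case, $\Pi_m\le D\,[\,2+4(1+\ln N)/m\,]$.*

**Proof.** Given $w$, form $g$ by (4). By (1), Lemma 2.2 and a union bound,
$$\mathbf E_\varepsilon\|g\|^2\le D\,[2+4(1+\ln N)/m]\,\|w\|^2 .$$
By Proposition 2.1, $\mathbf E|Q^Tw|^2\le\operatorname{Opt}_m\mathbf E_\varepsilon\|g\|^2$. Now use (3). ∎

With obstacles, signed sums of admissible displacements need not be admissible. We use convex combinations instead.

**Theorem 3.2** *Under S.1–S.3,*
$$\operatorname{Opt}_*\le C\,D\sqrt M\Big(1+\frac{\ln N}{\ln(M+1)}\Big)\operatorname{Opt}_1 .$$

**Proof.** Fix a random $w\in W$ with values $w_i$ and probabilities $p_i$, and put $a=\mathbf E|Q^Tw|$. Indices $l$ with $\sigma_l=0$ will be ignored.

*Step 1. Changing the distribution.* Let $X=\mathbf Eww^T$ and $h_i^2=w_i^TX^\dagger w_i$, where $X^\dagger$ is the pseudoinverse. Then $\sum_ip_ih_i^2\le M$ and $|B_lw_i|\le\sigma_lh_i$. Put
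$$\pi_i=\frac{1+h_i^2/M}{\sum_jp_j(1+h_j^2/M)}\ \ge\ \max\Big\{\frac12,\frac{h_i}{\sqrt M}\Big\}.$$
Let $\zeta$ take the value $w_i/(2\pi_i)$ with probability $p_i\pi_i$. Since $0\in W$, we have $\zeta\in W$. Moreover $\mathbf E|Q^T\zeta|=a/2$. The variables $Y_l=|B_l\zeta|/\sigma_l$ satisfy
$$\mathbf EY_l^2\le1,\qquad Y_l\le b:=\sqrt M+2 .$$

*Step 2. Averaging.* Let $z\in W$ be the mean of
$$n=\lceil b(1+\ln N/\ln b)\rceil$$
independent copies of $\zeta$. Each cross term in $\mathbf E|Q^Tz|^2$ is a positive multiple of $|\mathbf EQ^T\zeta|^2$. Hence
$$\mathbf E|Q^Tz|^2\ge a^2/(4n).\tag{5}$$

Put $\gamma=(\ln b)/b$. For $0\le y\le b$ we have $e^{\gamma y}\le1+\gamma y+y^2/b$, so $\mathbf Ee^{\gamma Y_l}\le e^{\gamma+1/b}\le e^{2\gamma}$. Let $Y=\max_l|B_lz|/\sigma_l$. Since $\gamma n\ge\ln(bN)$, the triangle inequality and Markov's inequality give
$$\operatorname{Prob}\{Y>3+x\}\le Ne^{-\gamma n(1+x)}\le e^{-x},\qquad x\ge0.$$
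Thus $\mathbf EY^2\le25$.

*Step 3. Comparison.* Put $\omega=\operatorname{Opt}_1$. For deterministic $y\in W$ and $0<\theta\le1$, Proposition 2.1 gives $2\theta|Q^Ty|\le\omega+\theta^2\|y\|^2$. Optimizing in $\theta$, we obtain
$$|Q^Ty|\le\omega+\sqrt\omega\,\|y\|.$$
Apply this and (1) to each value of $z$, and take root mean squares. By (5),
$$\frac a{2\sqrt n}\le\omega+5\sqrt{D\omega}\,\|w\|.$$
Therefore $2a-\|w\|^2\le(4\sqrt n+100nD)\,\omega$, and (2) completes the proof. ∎

Both estimates are attained, up to constants, by planar trusses. In these examples the list of tentative bars is prescribed, and bars may cross.

**Theorem 3.3** *For every $k$ there are two planar truss problems with simple bounds and a $k$-dimensional ball of loads, having the following properties for all $m$.*

(I) *The first is obstacle-free, $k\le N\le Ck5^k$, and $\Pi_m\ge k/(16m)$.*

(II) *The second has $k$ one-sided nodal supports with zero gap, $k\le M,N\le Ck$, and $\Pi_m\ge\frac14\sqrt{k/m}$.*

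**Proof.** Take $v=1$, so that $\|w\|^2=\max_l\mathbf E(b_l^Tw)^2$. Call a node a *roller* if it is confined to move horizontally. Start with one fixed node and $k$ rollers, whose displacements form a vector $x=x(w)$. Define $Q$ by $Q^Tw=x(w)$.

Let $p\ne p'$ be rollers or fixed nodes with horizontal displacements $y,y'$, and let $\theta\in\mathbf R$. Add a free node $z$ in general position. Join it to $p$ and $p'$ by bars, whose slopes we denote by $\mu\ne\mu'$. Join it also to a new roller $p''$ by a bar of slope $\mu''=\theta\mu+(1-\theta)\mu'$. If $(z_1,z_2)$ is the displacement of $z$, the three bars are unstrained exactly when
$$z_1+\mu z_2=y,\qquad z_1+\mu'z_2=y',\qquad z_1+\mu''z_2=y''.$$
In that case $y''=\theta y+(1-\theta)y'$. In general, the three new displacement coordinates are linear functions of $y,y'$ and the three strains, and the strains can be arbitrary.

This operation forms multiples, by using the fixed node, and it forms averages. Given vectors $a_1,\dots,a_\nu$ spanning $\mathbf R^k$, we can therefore build a linkage with rollers whose displacements are
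$$a_j^Tx+\text{a linear form in the strains of the linkage}.$$
Its size is at most a constant times the total number of nonzero entries of the $a_j$. Connect each of these $\nu$ rollers to a new fixed node by a horizontal bar of length $L$. The linear forms in the strains do not depend on $L$. So, for large $L$, every random $w$ satisfies
$$\max_j\mathbf E(a_j^Tx(w))^2\le4L^2\|w\|^2.\tag{6}$$
In particular, S.1 holds. Conversely, every random $x$ extends to a displacement which leaves the linkage unstrained, and for this extension
$$L^2\|w\|^2=\max_j\mathbf E(a_j^Tx)^2.$$

In both examples below, $|a_j|=1$. Choosing $x$ uniformly among the vectors $\sqrt k\,e_1,\dots,\sqrt k\,e_k$ and using (3), we get $\operatorname{Opt}_*\ge kL^2$.

To bound $\operatorname{Opt}_m$, take an $m$-valued $w$ with $2L\|w\|=1$, and put $x^i=\sqrt{p_i}\,x(w_i)$. By (6),
$$\sum_i(a_j^Tx^i)^2\le1\quad\text{for all }j.\tag{7}$$

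**Example I.** Let the $a_j$ form a $\frac12$-net of the unit sphere with at most $5^k$ points. Then $|x^i|\le2\max_j|a_j^Tx^i|\le2$. Hence $\mathbf E|Q^Tw|^2\le4m$ and $\operatorname{Opt}_m\le16mL^2$.

**Example II.** Take the vectors $e_1,\dots,e_k$ and $k^{-1/2}(1,\dots,1)^T$, and let $W=\{w:x(w)\ge0\}$. The displacement used to bound $\operatorname{Opt}_*$ from below is admissible. By (7), all entries of the $x^i$ lie in $[0,1]$, and $\sum_i\|x^i\|_1^2\le k$. Therefore
$$\mathbf E|Q^Tw|^2=\sum_i|x^i|^2\le\sum_i\|x^i\|_1\le\sqrt{mk},$$
and $\operatorname{Opt}_m\le4L^2\sqrt{mk}$. ∎

**Intermediate summary.** For fixed $D$, the worst-case price has order $\ln N$ without obstacles. With obstacles and polynomially many elements it has order $\sqrt M$. The examples rely on special linkages. We now show that on a mesh, without obstacles, the logarithm can be improved exponentially.

## 4 Shapes and trusses on a mesh

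Let $\Omega\subset\mathbf R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain whose closure is a finite union of unit cubes with integer vertices. Let the clamped set $\Gamma\subset\partial\Omega$ be a nonempty union of closed faces of these cubes. Divide $\Omega$ into cubic cells of side $h=1/n$, where $n$ is a positive integer.

The displacement space $W=\mathbf R^M$ consists of the continuous vector fields which are multilinear on each cell and vanish on $\Gamma$. We consider two problems.

**M.1 (Shape).** The elements are the $N$ cells. The bounds satisfy $\overline\rho_l=\overline\rho$ for all $l$, $v\le N\overline\rho$, and $\sum_l\underline\rho_l\le v/2$. Put
$$\kappa=\frac{\min\{\overline\rho,v\}}{v/N}\in[1,N].$$

**M.2 (Truss).** The nodes are the vertices of the mesh, and those on $\Gamma$ are fixed. The tentative bars are any set of segments in $\overline\Omega$ between nodes which includes all segments between vertices of a common cell. For convex $\Omega$, all pair connections may thus be allowed. The bounds are simple, and $\kappa\le N$ is the number of cells.

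From now on, constants may depend on $\Omega$ and $\Gamma$, but on nothing else.

**Theorem 4.1** *In both problems M.1 and M.2, for every ellipsoid $\mathcal F$ and every $m\ge1$,*
$$\operatorname{Opt}_*\le C\Big(1+\frac{\ln\ln(e\kappa)}m\Big)\operatorname{Opt}_m .$$

We first put the two problems in a common form, then prove a truncation lemma, and finally apply that lemma twice.

**A common norm.** For a random displacement $w$, define a cellwise constant function $\xi_w\ge0$ by
$$\xi_w(x)^2=\frac1{|C_l|}\int_{C_l}\mathbf E|e(w)|^2,\qquad x\in C_l,$$
and extend it by zero outside $\Omega$. Let $U$ be the set of cellwise constant functions $u:\Omega\to[0,\kappa]$ with $\int_\Omega u\le|\Omega|$, also extended by zero. Put
$$[w]^2=\max_{u\in U}\frac1{|\Omega|}\int_\Omega u\,\xi_w^2 .$$

**Lemma 4.2** *In both problems, $c\,v[w]^2\le\|w\|^2\le C\,v[w]^2$.*

**Proof.** In M.1, the numbers $\rho_l=vu|_{C_l}/N$, $u\in U$, run over all vectors with $0\le\rho_l\le\overline\rho$ and $\sum_l\rho_l\le v$. The upper bound follows from $t_l\preceq(\operatorname{Tr}t_l)I$. The lower bound follows by using the admissible design $t_l=\max\{\underline\rho_l,\rho_l/2\}I/D$.

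For multilinear fields on one cell, consider three seminorms:

- the maximum of $|e(w)|$;
- the root mean square of $|e(w)|$;
- the Euclidean norm of the strains of all bars between vertices of the cell.

Each vanishes exactly on the rigid motions, that is, the affine fields with skew-symmetric gradient. By finite dimensionality and scaling, the three are equivalent uniformly in $h$.

In M.2 we have $[w]=\max\xi_w$ and $\|w\|^2=v\max_l\mathbf E(b_l^Tw)^2$. The bars within cells give the lower bound. The strain of any bar with unit direction $\tau$ is the mean of $\tau^Te(w)\tau$ along it, which gives the upper bound. ∎

**Classical inequalities.** Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator. It is bounded on $L^2$, and it satisfies
$$|\{\mathcal Mu>s\}|\le \frac Cs\int u,\qquad \int(\mathcal M\eta)^2u\le C\int\eta^2\,\mathcal Mu\tag{8}$$
for nonnegative $u,\eta$. The second inequality is due to Fefferman and Stein [14].

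We also use the $L^1$ Korn–Poincaré inequality [15, Chapter II]. Let $O$ be the connected interior of a finite union of grid cubes of side $r$. Let $R_O$ be the $L^2(O)$-orthogonal projection onto rigid motions. Then, for Lipschitz fields,
$$\int_O|w-R_Ow|\le Cr\int_O|e(w)|.\tag{9}$$
If $w$ vanishes on a face of one of the cubes, (9) also holds with $R_Ow$ replaced by $0$. The constant depends only on the arrangement of the cubes.

These inequalities remain true for random fields when $|\cdot|$ denotes the pointwise root mean square. To see this, apply them to $\sum_i\gamma_i\sqrt{p_i}\,w_i$ with independent standard Gaussian $\gamma_i$, and take expectations. The first and second moments of the Euclidean norm of a Gaussian vector are comparable with absolute constants.

**Lemma 4.3** *For every random displacement $w$ and every $\lambda>0$, there is a linear map $P:W\to W$, depending on $w$ and $\lambda$, such that almost everywhere in $\Omega$*
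$$\xi_{Pw}\le C\lambda,\qquad \xi_{w-Pw}\le C\,\mathcal M\big(\xi_w\mathbf 1_{\{\xi_w>\lambda\}}\big).$$

**Proof.** In this proof, $|\cdot|$ denotes the pointwise root mean square. Put $\xi=\xi_w$ and $\eta=\xi\mathbf 1_{\{\xi>\lambda\}}$, and let $\mu(x,r)$ be the mean of $\xi$ over the ball $B(x,r)$. By the equivalence of seminorms on a cell, $|e(w)|\le C\xi$. We shall freely use the inequality $\mu(x,r)\le(r'/r)^d\mu(x,r')$ for $r\le r'$.

*Step 1. Smoothing at dyadic scales.* Put $r_j=2^{-j}$. For $j\ge0$, consider the grid of side $r_j$ in $\overline\Omega$. For each vertex $z$, let $\chi_z$ be its multilinear hat function. Let $O_z$ be the interior of the union of the grid cubes containing $z$. The sets $O_z$ are connected and have finitely many shapes up to similarity. Define
$$R_z=\begin{cases}0,&z\in\Gamma,\\ R_{O_z}w,&z\notin\Gamma,\end{cases}\qquad H_jw=\sum_z\chi_zR_z,\qquad H_{-1}w=0.$$
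Each $H_j$ is linear, $H_jw$ vanishes on $\Gamma$, and $H_jw\to w$ uniformly as $j\to\infty$.

Choose a constant $K\ge\operatorname{diam}\Omega+4\sqrt d$. By (9), the mean of $|w-R_z|$ on $O_z$ is at most $Cr_j\mu(x,Kr_j)$ for every $x\in O_z$.

Suppose that a grid cube $q$ of level $j$ or $j+1$ lies in two such patches, each of level $j$ or $j+1$. The difference $R_z-R_{z'}$ is affine, so its maximum on $q$ is at most a constant times its mean. Therefore
$$\max_q|R_z-R_{z'}|\le Cr_j\mu(x,Kr_j),\qquad x\in q.$$
Since $\sum_z\chi_z=1$, $|\nabla\chi_z|\le C/r_j$ and $e(R_z)=0$, we obtain
$$|e(H_jw)(x)|+r_j^{-1}|H_{j+1}w(x)-H_jw(x)|\le C\mu(x,Kr_j).\tag{10}$$
This also holds for $j=-1$, by the clamped version of (9) on $\Omega$.

*Step 2. A continuous scale.* Choose $J\ge0$ with $r_J\le h<2r_J$. The function $\xi$ is constant on cells. So its supremum on $B(x,2Kr_J)$ is at most $C\mu(x,K'r_J)$, for a larger constant $K'$. Summing (10) over $j\ge J-1$ gives
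$$|e(w)(x)|+r_J^{-1}|w(x)-H_{J-1}w(x)|\le C\mu(x,K'r_J).$$

For $r\ge r_J$, define $H(r)$ by piecewise linear interpolation between the values
$$H(r_J)=I,\qquad H(r_j)=H_j\quad(-1\le j<J),$$
and put $H(r)=0$ for $r\ge2$. After enlarging $K$, we have
$$|e(H(r)w)(x)|+|\partial_rH(r)w(x)|\le C\mu(x,Kr).\tag{11}$$
At the interpolation points we use either one-sided derivative.

*Step 3. Choosing the scale at each point.* Call a pair $(z,r)$, with $z\in\mathbf R^d$ and $r\ge r_J$, *bad* if $\mu(z,Kr)>2\lambda$. The radii of bad pairs are bounded, since $\xi$ is integrable. Define
$$\delta(x)=\max\Big\{r_J,\ \sup_{(z,r)\text{ bad}}\big(2r-|x-z|\big)\Big\}.$$
This function is $1$-Lipschitz. The pair $(x,\delta(x))$ is never bad, because otherwise $\delta(x)\ge2\delta(x)$.

Put $\varphi(x)=(H(\delta(x))w)(x)$. This is a finite sum of products of Lipschitz functions, and it vanishes on $\Gamma$. Almost everywhere,
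$$e(\varphi)=\Big[e(H(r)w)+\operatorname{sym}\big(\partial_rH(r)w\otimes\nabla\delta\big)\Big]_{r=\delta(x)} .$$
Here we use that $\nabla\delta=0$ almost everywhere on each level set of $\delta$. By (11), $|e(\varphi)|\le C\lambda$.

Let $Pw$ be the multilinear interpolant of $\varphi$ at the vertices of the mesh. With $\delta$ fixed, this defines a linear map $P$. Integration along segments shows that the strains of $\varphi$ between vertices of a cell have root mean square at most $C\lambda$. The equivalence of seminorms on a cell now gives $\xi_{Pw}\le C\lambda$.

*Step 4. The remainder.* If $\delta=r_J$ at all vertices of a cell, then $Pw=w$ on that cell. Otherwise, some vertex of the cell lies within distance $2r$ of the center of a bad pair $(z,r)$.

Since $\xi\le\lambda+\eta$, the mean of $\eta$ over $B(z,Kr)$ exceeds $\lambda$. Since $h<2r$, this ball lies in $B(x,Cr)$ for every point $x$ of the cell. Thus $\mathcal M\eta\ge c\lambda$ throughout the cell, and there
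$$\xi_{w-Pw}\le\xi+C\lambda\le\eta+C\lambda\le C\mathcal M\eta .$$
∎

**Proof of Theorem 4.1.** Let $K_*$ be the supremum of $(\mathbf E|Q^Tw|^2)^{1/2}/[w]$ over all nonzero random displacements. Let $K_m$ be the same supremum over $m$-valued ones. Both are finite. By Proposition 2.1 and Lemma 4.2, it suffices to prove
$$K_*^2\le C\Big(1+\frac{\ln\ln(e\kappa)}m\Big)K_m^2.$$
Fix $w$ with $[w]=1$.

*Step 1. Removing the cells of large mean strain.* Let $E=\{\xi_w>1\}$. We claim that
$$\frac\kappa{|\Omega|}\int_E\xi_w^2\le1.\tag{12}$$
We may assume $|E|>0$. If $|\Omega|/|E|\le\kappa$, then $u=(|\Omega|/|E|)\mathbf 1_E$ belongs to $U$ and gives $[w]>1$, a contradiction. Hence $\kappa\mathbf 1_E\in U$, which proves (12).

Apply Lemma 4.3 with $\lambda=1$, and write $w'=Pw$, $w''=w-w'$. By (12) and the $L^2$ maximal inequality,
$$\xi_{w'}\le C_1,\qquad\frac\kappa{|\Omega|}\int_\Omega\xi_{w''}^2\le C .$$
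Every deterministic $z$ satisfies $[z]^2\le\kappa|\Omega|^{-1}\int_\Omega\xi_z^2$. Applying the definition of $K_1\le K_m$ to each value of $w''$ and averaging, we get
$$\mathbf E|Q^Tw''|^2\le CK_m^2.\tag{13}$$

*Step 2. Truncating a random sum.* Form $g$ from $w'$ by (4), and let $\lambda\ge2$. For each choice of the signs, apply Lemma 4.3 to the $m$-valued displacement $g$ at level $C_1\lambda$. This gives $g=g'+g''$, where $g'$ is $m$-valued and
$$[g']\le C\lambda,\qquad\xi_{g''}\le C\mathcal M\eta,\qquad\eta=\xi_g\mathbf 1_{\{\xi_g>C_1\lambda\}}.$$

On each cell, Lemma 2.2 gives $\operatorname{Prob}\{\xi_g^2>C_1^2y\}\le e^{-my/8}$ for $y\ge4$. Consequently, almost everywhere,
$$\mathbf E_\varepsilon\eta^2\le C_1^2(\lambda^2+8/m)e^{-m\lambda^2/8}\le Ce^{-m\lambda^2/16}.\tag{14}$$

*Step 3. Estimating the remainder.* Let $\hat g$ be $g''$ regarded as a random displacement in both the signs and the index $j$. Then $\xi_{\hat g}^2=\mathbf E_\varepsilon\xi_{g''}^2$.

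For $u\in U$ we have $\mathcal Mu\le\kappa$. The first inequality in (8) therefore gives
$$\int_\Omega\mathcal Mu\le|\Omega|+C|\Omega|\int_1^\kappa\frac{ds}s\le C|\Omega|\ln(e\kappa).$$
By the second inequality in (8) and by (14),
$$\int_\Omega u\,\xi_{\hat g}^2\le C\,\mathbf E_\varepsilon\int_\Omega\eta^2\,\mathcal Mu\le C_2|\Omega|\ln(e\kappa)\,e^{-m\lambda^2/16},$$
where we may take $C_2\ge1$. Choose
$$\lambda^2=4+\frac{16}m\ln\big(4C_2\ln(e\kappa)\big).$$
Then $[\hat g]\le\frac12$.

*Step 4. Absorbing the remainder.* By the identity in Lemma 2.2, the root mean square of $Q^Tw'$ equals that of $Q^Tg$ over the signs and $j$. Use $K_m$ for $g'$, separately for each choice of the signs, and use $K_*$ for $\hat g$. We obtain
$$(\mathbf E|Q^Tw'|^2)^{1/2}\le C\lambda K_m+\tfrac12K_* .$$
Add the estimate (13) for $w''$ and take the supremum over $w$. This yields
$$K_*\le C\lambda K_m+\tfrac12K_*,$$
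so $K_*\le2C\lambda K_m$, as required. ∎

## 5 Consequences and open issues

**How many scenarios determine the optimal value?** For the problems of Section 4, take $m=\max\{1,\lceil\ln\ln(e\kappa)\rceil\}$. Theorem 4.1 shows that some $m$ loads from $\mathcal F$ give a multi-load optimal value within a constant factor of the robust one. By Theorem 3.3, the same guarantee can require $c\ln N$ loads for a general obstacle-free truss, and $cM$ loads once obstacles are present.

These statements concern optimal values. A design optimized for the selected loads need not be robust. In the obstacle-free case, a robust design is obtained by solving the semidefinite program of [1].

**What remains open?** The orders $\ln N$ and $\sqrt M$ in Section 3 are sharp. We have no matching lower bound for Theorem 4.1, and we do not know whether $\ln\ln(e\kappa)$ can be replaced by a constant in either dimension. The constant in that theorem is not explicit, and it depends on the domain through Korn's inequality. We also do not know the order of the price on a mesh when the obstacles act on individual nodes.
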